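# The Price of Being Fully Derivative-Free in Composite Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiobjective problems in $\mathbb R^n$ in which each objective is the sum of a function with $\beta$-Hölder gradient and a convex function. Partially derivative-free methods sample the first term and need the second in explicit form. We determine, up to logarithmic factors, what it costs to sample both. When the convex terms are known, the number of evaluations needed to approach an $\epsilon$-Pareto critical point has order $n\,\epsilon^{-(1+\beta)/\beta}$. When they are $G$-Lipschitz black boxes, this number is multiplied by $\min\{n,1+G^2/\epsilon^2\}$. At high accuracy the price is therefore one more factor $n$. The lower bounds apply to randomized methods with exact function values, and they hold as soon as $n$ exceeds a multiple of $\ln^2(1/\epsilon)$. The same construction determines the first-order complexity of weakly convex minimization in these dimensions.

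## 1 Introduction

Descent methods for multiobjective optimization look for a step that improves all objectives at once. The approach goes back to Fliege and Svaiter [2], and Tanabe, Fukuda and Yamashita [3] extended it to composite problems

$$
\min_{x\in\mathbb R^n}\ (F_1(x),\dots,F_m(x)),\qquad F_j=f_j+h_j,\quad h_j=\tilde h_j+\delta_{\mathcal C}. \tag{1}
$$

Here $f_j$ is differentiable, $\tilde h_j:\mathbb R^n\to\mathbb R$ is convex, and $\delta_{\mathcal C}$ is the indicator of a closed convex set.

Building on work of Grapiglia [4], Amaral, Assunção and Souza [1] solve (1) with finite differences in place of $\nabla f_j$. For $\beta$-Hölder gradients their method takes $\mathcal O(\epsilon^{-(1+\beta)/\beta})$ iterations, each with $\mathcal O(n)$ evaluations of $f=(f_j)_j$. It is only *partially* derivative-free, because $\tilde h=(\tilde h_j)_j$ enters every subproblem explicitly and at no charge. They propose a fully derivative-free method as future work.

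We ask what such a method must cost. A single convex subproblem can be solved with about $n^2$ values [9, 10]. However, all the subproblems contain the same convex function, and for small $\epsilon$ they far outnumber the variables. One could hope to pay $n^2$ only a few times and then reuse what has been learned. We prove that this is impossible.

Let $M$ be the Hölder constant, $G$ the Lipschitz constant of the convex terms and $\Delta$ the initial gap, and put

$$
T=\Delta M^{1/\beta}\epsilon^{-(1+\beta)/\beta}.
$$

For $T\ge C$ and $n\ge C\ln^2T$ we obtain the following worst-case complexities, where $\tilde\Theta$ hides logarithms.

| Information available | Number of evaluations |
|---|---|
| values of $f$, with $\tilde h$ known | $\Theta(nT)$ |
| values of $f$ and $\tilde h$ | $\tilde\Theta\big(nT\min\{n,\,1+G^2/\epsilon^2\}\big)$ |
| values, gradients and subgradients | $\tilde\Theta\big(T\min\{n,\,1+G^2/\epsilon^2\}\big)$ |

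The upper bounds combine known tools. The contribution is the lower bounds, and the closest earlier results are the following.

- For smooth problems with $\beta=1$, Xia and Yuan [6] and Peng, Tang and Jia [7] show that $\Omega(nT)$ values are needed when $n$ is at least of order $T\ln T$.
- Zhou, Liu and Suzuki [8] show that $\Omega(\epsilon^{-(1+\beta)/\beta})$ gradients are needed in every fixed dimension $n\ge 4+3/\beta$.
- For one convex problem, Kerger [11] proves a nearly quadratic lower bound in $n$ for deterministic methods that use exact values. Further convex lower bounds are in [18].
- Li and Pan [13] determine the dimension-free first-order complexity of weakly convex minimization.

When $n$ is much smaller than $T$ and the accuracy is high, these results give a bound of about $n^2+T$ values. We obtain $n^2T$, up to logarithms.

Our hard instance uses two established ideas: gates that hide random directions, from Carmon, Duchi, Hinder and Sidford [5], and maxima of linear forms, from Nemirovski and Yudin [14]. We arrange the gates as a binary counter, so that the same coordinates can be used about $T$ times. Each increment of the counter requires solving an independent convex problem, and all these problems are stored in one convex function.

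Section 2 gives the setting and two auxiliary lemmas. Section 3 describes a fully derivative-free method. Section 4 proves the upper and lower bounds, Section 5 presents applications, and Section 6 concludes.

## 2 Notation and Auxiliary Results

We write $\mathcal J=\{1,\dots,m\}$ and use the Euclidean norm. The letters $c$ and $C$ denote positive constants that depend only on $\beta$ and may change from line to line. The set $\mathcal C$ and a starting point $x^0\in\mathcal C$ are given.

**Assumption 1.** There are $\beta\in(0,1]$, $M>0$ and $G\ge0$ such that, for every $j\in\mathcal J$, the function $\tilde h_j$ is $G$-Lipschitz on $\mathbb R^n$ and
$$\|\nabla f_j(x)-\nabla f_j(y)\|\le M\|x-y\|^\beta\qquad\text{for all }x,y\in\mathbb R^n.$$

**Assumption 2.** For some $j_0\in\mathcal J$ we have $F_{j_0}(x^0)-\inf F_{j_0}\le\Delta$.

Put $\varrho=(\epsilon/M)^{1/\beta}$, so that $T=\Delta/(\epsilon\varrho)$.

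**Definition 1.** Following [1], a point $\hat x\in\mathcal C$ is *$\epsilon$-Pareto critical* if some $\gamma$ in the unit simplex satisfies
$$\operatorname{dist}\Big(0,\sum_j\gamma_j\big(\nabla f_j(\hat x)+\partial h_j(\hat x)\big)\Big)\le\epsilon .$$
A point is *nearly $\epsilon$-Pareto critical* if it lies within distance $\varrho$ of such a point.

This relaxation is customary when the nonsmooth term is a black box [12]. It only strengthens our lower bounds.

A *value call* at any $x\in\mathbb R^n$ returns the exact vectors $f(x)$ and $\tilde h(x)$. A *first-order call* also returns every $\nabla f_j(x)$ and one subgradient of every $\tilde h_j$. A method is any measurable, possibly randomized, rule for choosing the calls and the output. Only calls are counted.

The forward difference of $\phi$ at $y$ with step $\lambda$ is the vector with entries $(\phi(y+\lambda e_i)-\phi(y))/\lambda$. The idea of taking it at a random point is due to Lee, Sidford and Vempala [10].

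**Lemma 2.1.** *Let $\phi:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz. Let $y$ be uniform on a translate of $[-\rho,\rho]^n$, and let $p$ be the forward difference of $\phi$ at $y$ with step $\lambda$. Then $\mathbb E\|p-\nabla\phi(y)\|\le nG\lambda/\rho$.*

*Proof.* The gradient exists almost surely. Fix all coordinates except the $i$th, and call the resulting function $\varphi(t)$. By convexity,
$$0\le p_i-\varphi'(t)\le\varphi'(t+\lambda)-\varphi'(t)$$
for almost every $t$. The integral of the right side over any interval is at most $2G\lambda$. Divide by $2\rho$ and sum over $i$. ∎

The next lemma says that the average of $q$ hidden linear forms is hard to find from values of their minimum. It is a randomized counterpart of the convex bound in [11]. We recall that randomized extensions of that bound, also based on posterior means, have circulated, and we claim no novelty for the lemma itself.

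**Lemma 2.2.** *Let $w_1,\dots,w_q$ be independent $\mathcal N(0,(q/N)\mathrm{Id})$ vectors in $\mathbb R^N$, and let $a=\frac1q\sum_iw_i$. A deterministic procedure makes $Q\ge1$ adaptive queries $y\in\mathbb R^N$. Each query returns the least index $i$ minimizing $\langle w_i,y\rangle$, together with either the minimum (case $\nu=1$) or the vector $w_i$ (case $\nu=N$). The procedure then names $Q$ vectors of norm at most $3/2$. The probability that one of them has inner product at least $1/2$ with $a$ is at most*
$$
\frac{144\,Q(\nu+\ln q)}{qN}+Qe^{-N/72}.
$$

*Proof.* Put $\xi_i=\sqrt{N/q}\,w_i$. Then $\Xi=(\xi_1,\dots,\xi_q)$ is standard Gaussian and $a=(qN)^{-1/2}\sum_i\xi_i$. Let $\mathcal T$ be the list of answers. A bar denotes conditional expectation given $\mathcal T$.

*The conditional law.* Fix $\iota=(i_1,\dots,i_Q)\in\{1,\dots,q\}^Q$. Consider the simulated run in which query $t$ is answered as though $i_t$ were the minimizing index. This run makes $Q\nu$ adaptive linear measurements of $\Xi$, each involving a single $\xi_i$. Given their outcomes, the $\xi_i$ are independent standard Gaussians on affine subspaces.

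The true run has index sequence $\iota$ exactly when $i_t$ is the least minimizer at every simulated query. Given the outcomes, this event imposes linear inequalities on each $\xi_i$ separately. Hence, given $\mathcal T$, the $\xi_i$ are independent, and each is a standard Gaussian on an affine subspace conditioned on a convex set.

*The conditional mean.* Let $U=\bar\Xi/\|\bar\Xi\|$, with $U=0$ if $\bar\Xi=0$. This is a function of $\mathcal T$. Let $U^\iota$ be the same function applied to the simulated answers.

Then $\langle\Xi,U^\iota\rangle$ is one further adaptive measurement in the simulated run. Orthonormalizing the successive measurement directions shows that its square is bounded by a $\chi^2$ variable with $Q\nu+1$ degrees of freedom. Since $\mathbb E\,e^{\chi^2_k/4}=2^{k/2}$, Jensen's inequality gives
$$
\mathbb E\|\bar\Xi\|^2\le\mathbb E\langle\Xi,U\rangle^2\le\mathbb E\max_\iota\langle\Xi,U^\iota\rangle^2\le4\ln\big(q^Q2^{(Q\nu+1)/2}\big)\le4Q(\nu+\ln q).
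$$
For $i\ne i'$, conditional independence gives $\mathbb E\langle\bar\xi_i,\bar\xi_{i'}\rangle=\mathbb E\langle\xi_i,\xi_{i'}\rangle=0$. Thus $\mathbb E\|\bar a\|^2=\mathbb E\|\bar\Xi\|^2/(qN)$. By Markov's inequality, $\mathbb P(\|\bar a\|\ge1/6)$ is at most the first term of the claimed bound.

*The fluctuation.* Let $X$ follow the standard Gaussian measure $\Gamma$ conditioned on a convex set $A$. The function
$$u\mapsto\ln\mathbb E\,e^{\langle u,X\rangle}-\tfrac12\|u\|^2=\ln\Gamma(A-u)-\ln\Gamma(A)$$
is concave, because marginals of log-concave functions are log-concave [16]. It lies below its tangent at $0$, so $\mathbb E\,e^{\langle u,X-\mathbb EX\rangle}\le e^{\|u\|^2/2}$.

Consequently, given $\mathcal T$, the variable $\langle a-\bar a,y\rangle$ is sub-Gaussian with variance parameter $9/(4N)$ for each named vector $y$. It reaches $1/4$ with probability at most $e^{-N/72}$. A union bound completes the proof. ∎

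## 3 Proposed Method

The method minimizes the linearized model of [1] over a small ball by cutting planes. Trial points are either centroids or projections, the latter as in level methods [17]. Set
$$
r=\Big(\frac{\epsilon}{32M}\Big)^{1/\beta},\qquad \eta=\frac{\epsilon r}{8},\qquad \rho=\frac{\eta}{4\sqrt n\,(G+\epsilon)},
$$
$$
K_1=2+3n\ln\Big(4+\frac{16G}\epsilon\Big),\qquad K_2=2+64\Big(1+\frac{2G}\epsilon\Big)^2,\qquad K=\lceil\min\{K_1,K_2\}\rceil .
$$

**Algorithm 1 (fully derivative-free method).** Choose $\lambda>0$ and set $k=0$.

**Step 1.** Let $g_j$ be the forward difference of $f_j$ at $x^k$ with step $(\epsilon/(32M\sqrt n))^{1/\beta}$. Define
$$
\Phi(x)=\max_{j\in\mathcal J}\big[\langle g_j,x-x^k\rangle+\tilde h_j(x)-\tilde h_j(x^k)\big],
$$
$$
X_0=\{x\in\mathcal C:\ \|x-x^k\|\le r,\ \ \langle g_j,x-x^k\rangle\le Gr\ \text{ for all }j\}.
$$
Set $i=0$ and $y^{-1}=x^k$. Volumes below are taken in the affine hull of $X_0$.

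**Step 2.** If $i=K$ or $X_i$ has volume zero, stop and return $x^k$. Otherwise let $y^i$ be the centroid of $X_i$ if $K_1\le K_2$, and the projection of $y^{i-1}$ onto $X_i$ if $K_1>K_2$.

**Step 3.** If $\Phi(y^i)\le-\eta$, set $x^{k+1}=y^i$, increase $k$ by one, and go to Step 1.

**Step 4.** Draw $y$ uniformly from $y^i+[-\rho,\rho]^n$. Let $p_j$ be the forward difference of $\tilde h_j$ at $y$ with step $\lambda$. Let $X_{i+1}$ consist of the $x\in X_i$ such that
$$
\langle g_j,x-x^k\rangle+\tilde h_j(y^i)+\langle p_j,x-y^i\rangle-\tilde h_j(x^k)\le-2\eta\quad\text{for all }j. \tag{2}
$$
Increase $i$ by one and go to Step 2.

Assumption 1 gives $\|g_j-\nabla f_j(x^k)\|\le\epsilon/32$, and hence
$$
\|g_j-\nabla f_j(x)\|\le\epsilon/16\qquad\text{whenever }\|x-x^k\|\le r. \tag{3}
$$
Call an execution of Step 4 *accurate* if $\|p_j-\nabla\tilde h_j(y)\|\le\epsilon/32$ for all $j$. By Lemma 2.1, it is inaccurate with probability at most $32mnG\lambda/(\rho\epsilon)$.

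**Proposition 3.1.** *Suppose that Assumption 1 holds and that every execution of Step 4 is accurate. Then the point returned by Algorithm 1 is nearly $\epsilon$-Pareto critical.*

*Proof.* Let $x^k$ be the returned point and let $B=\{x\in\mathcal C:\|x-x^k\|\le r\}$. We first show that
$$\min_B\Phi>-4\eta=-\epsilon r/2. \tag{4}$$

Suppose instead that $\Phi(x^*)\le-4\eta$ for some $x^*\in B$. Since each $\tilde h_j$ is $G$-Lipschitz, we have $x^*\in X_0$ and $\Phi\le2Gr$ on $X_0$. Put $\alpha=\eta/(4\eta+2Gr)$. By convexity, $\Phi\le-3\eta$ on the set $X^*=x^*+\alpha(X_0-x^*)$.

For $x\in B$, accuracy gives
$$
\tilde h_j(y^i)+\langle p_j,x-y^i\rangle\le\tilde h_j(x)+2G\sqrt n\rho+\frac{\epsilon}{32}\,2r\le\tilde h_j(x)+\eta .
$$
Hence $X^*\subseteq X_i$ for every $i$, and the algorithm must have rejected $K$ trial points.

Consider the centroid rule. A rejected centroid violates (2), so by Grünbaum's theorem [15] the cut keeps at most a fraction $1-1/e$ of the volume. Therefore $\alpha^n\le(1-1/e)^K$, which contradicts $K\ge K_1$.

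Consider the projection rule. Here $y^0=x^k$ and $x^*\in X_i$ for every $i$, so $\sum_i\|y^{i+1}-y^i\|^2\le r^2$. A rejected point $y^{i+1}$ satisfies (2) and has $\Phi(y^{i+1})>-\eta$. Since $\|p_j\|\le G+\epsilon$, it follows that $(2G+\epsilon)\|y^{i+1}-y^i\|>\eta$. Thus $K-1\le64(1+2G/\epsilon)^2$, which contradicts $K\ge K_2$. This proves (4).

Now let $\hat x$ minimize $\Phi(x)+\frac\epsilon2\|x-x^k\|$ over $B$. This function vanishes at $x^k$, and by (4) it is positive where $\|x-x^k\|=r$. So $\|\hat x-x^k\|<r\le\varrho$, and by convexity $\hat x$ is also a minimizer over $\mathcal C$.

The optimality condition for a maximum of convex functions [1, Lemma 2.1] gives a $\gamma$ in the simplex with
$$\operatorname{dist}\Big(0,\sum_j\gamma_j(g_j+\partial h_j(\hat x))\Big)\le\epsilon/2.$$
By (3), $\hat x$ is $\epsilon$-Pareto critical. ∎

## 4 Complexity Analysis

### 4.1 Upper and lower bounds

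**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, and let*
$$\kappa=\min\{n\ln(2+G/\epsilon),\ 1+G^2/\epsilon^2\}.$$
*Algorithm 1 evaluates $f$ at most $Cn(1+T)$ times and $\tilde h$ at most $Cn\kappa(1+T)$ times. Its output $x$ satisfies $F_j(x)\le F_j(x^0)$ for all $j$. For any $\delta>0$ and all sufficiently small $\lambda$, the output is nearly $\epsilon$-Pareto critical with probability at least $1-\delta$. With first-order calls, $C\kappa(1+T)$ calls suffice.*

*Proof.* By (3), an accepted step decreases every $F_j$ by at least $\eta-\epsilon r/16=\epsilon r/16$. There are therefore at most $1+16\Delta/(\epsilon r)\le C(1+T)$ iterations.

Each iteration uses $n+1$ values of $f$ and at most $1+K(n+2)$ values of $\tilde h$, where $K\le C\kappa$. These counts do not depend on $\lambda$. For small $\lambda$, all executions of Step 4 are thus accurate with probability at least $1-\delta$, and Proposition 3.1 applies.

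With first-order calls, take $g_j=\nabla f_j(x^k)$ and $p_j\in\partial\tilde h_j(y^i)$. The same proof applies. ∎

The main result shows that these counts are optimal up to logarithms.

**Theorem 4.2.** *Let $\beta\in(0,1]$, $m\ge1$ and $G\ge0$. Suppose that $T\ge C$ and $n\ge C\ln^2T$, and put*
$$
\mu=\min\Big\{\frac{n}{\ln(nT)},\ 1+\frac{G^2}{\epsilon^2}\Big\}.
$$
*Consider a method that, on every problem satisfying Assumptions 1 and 2, returns a nearly $\epsilon$-Pareto critical point with probability at least $1/2$. In the worst case it makes*

*(a) at least $c\,nT\mu/\ln(2\mu)$ calls, if it uses value calls;*

*(b) at least $c\,T\mu$ calls, if it uses first-order calls.*

*If $G\ge1440\,\epsilon$, then (a) holds even when value calls also return the exact gradients $\nabla f_j$.*

**Remark 4.1.** For $G=0$, part (a) gives $\Omega(nT)$ with $\tilde h\equiv0$. Together with Theorem 4.1, this is the first row of the table in the introduction.

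Taking all objectives equal reduces Theorem 4.2 to the case $m=1$. We drop the index $j$ for the rest of this section.

### 4.2 The hard instance

We first work in normalized units, with positive integers $D,N,d,q$ to be chosen later. The instance has a *locked* version and a *plain* version. In the plain version, $q=1$ and $\tilde h\equiv0$.

**Variables.** Take a complete binary tree of height $D$, with root $o$ and leaves at height $0$. The left and right children of a node $I$ are $I^-$ and $I^+$, and their *sides* are $-$ and $+$. The root has side $-$.

The vector $x$ has one block $x_{\ell,s}$ for each height $\ell$ and side $s$, and two more blocks $z_-$ and $z_+$. The blocks $x_{0,\pm}$ lie in $\mathbb R^N$, and all others lie in $\mathbb R^d$. Any remaining coordinates are unused.

If $I$ has height $\ell$ and side $s$, we write $x_I=x_{\ell,s}$, and for a leaf also $z_I=z_s$. Thus all nodes of the same height and side share their variables. Put $R_\ell=2^{(1-\beta/3)\ell}$, $x^0=0$ and
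$$
\mathcal C=\{x:\ \|x_{\ell,s}\|\le R_\ell,\ \|z_s\|\le1\ \text{ for all }\ell,s\}.
$$

**Random data.** The following vectors are drawn independently.

- Each internal node has a uniform unit vector $a_I\in\mathbb R^d$.
- Each leaf has a uniform unit vector $b_I\in\mathbb R^d$, and vectors $w_{I,1},\dots,w_{I,q}$ distributed as in Lemma 2.2.

For a leaf, put $a_I=\frac1q\sum_iw_{I,i}$ and $\hat a_I=a_I/\|a_I\|$. The data are *regular* if, for all distinct leaves $I,I'$ and all $i$,
$$
\begin{gathered}
\|a_I\|\le1.1,\qquad\|w_{I,i}\|\le2\sqrt q,\qquad\langle w_{I,i},\hat a_I\rangle\ge0.9,\\
|\langle w_{I',i},\hat a_I\rangle|\le\tfrac14,\qquad|\langle b_{I'},b_I\rangle|\le\tfrac14 .
\end{gathered}\tag{5}
$$

**The smooth term.** Fix a smooth nondecreasing function $\psi$ with $\psi(t)=t$ on $[0,1]$ and $\psi=3/2$ on $[2,\infty)$. The map $\chi(y)=\psi(\|y\|)y/\|y\|$ is the identity on the unit ball. Its first two derivatives are bounded independently of the dimension. Define the *flags*
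$$
t_I=\langle a_I,\chi(x_I/R_\ell)\rangle\quad(I\text{ of height }\ell),\qquad \theta_I=\langle b_I,\chi(z_I)\rangle\quad(I\text{ a leaf}).
$$
For regular data, all flags lie in $[-2,2]$.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0.5]$ and $1$ on $[0.6,\infty)$. Put $v_I=\sigma(t_I)$ and $u_I=\sigma(t_I-0.1)$. Thus $u_I=0$ for $t_I\le0.6$, and $u_I=1$ for $t_I\ge0.7$.

Let $A_0=4$ and $A_{\ell+1}=2(A_\ell+4R_\ell)$. Since $\sum_\ell R_\ell2^{-\ell}$ converges, $A_\ell\le C2^\ell$. For a node of height $\ell$, define
$$
P_I=(1-u_I)S_I+Z_I,\qquad Z_I=A_\ell u_I+R_\ell(2+t_I)\big[1-(1-v_I)(1-e_I)\big]. \tag{6}
$$
At an internal node,
$$
S_I=P_{I^-}+u_{I^-}P_{I^+},\qquad e_I=u_{I^-}u_{I^+}. \tag{7}
$$
At a leaf, $S_I=2+\theta_I$, with $e_I=0$ in the locked version and $e_I=1$ in the plain version. Finally, $f=-P_o$.

The function $P_I$ rewards progress in the subtree of $I$. When both children are complete, it pushes $t_I$ upward. Once $u_I=1$, the reward no longer depends on the descendants of $I$, so their variables can be reused.

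**The convex term.** In the locked version, let
$$
L_{I,i}(x)=4\langle b_I,z_I\rangle-\langle w_{I,i},x_I\rangle-3.1 .
$$
Define $\tilde h=\tilde h_-+\tilde h_+$, where
$$
\tilde h_s(x)=\max\Big\{0,\ \ \|z_s\|+\|x_{0,s}\|-2,\ \ \max_{I\text{ leaf of side }s}\ \max_{i\le q}L_{I,i}(x)\Big\}. \tag{8}
$$
A first-order call uses a fixed subgradient of the first maximal term in (8), for each side.

At a locked leaf, $f$ pushes $z_I$ toward $b_I$. The terms $L_{I,i}$ resist this motion unless $x_I$ is correlated with the hidden average $a_I$.

**Lemma 4.3.** *For regular data, $-C2^D\le f\le0$ and $\|\nabla f\|\le C2^{\beta D/3}$ on $\mathbb R^n$. The gradient $\nabla f$ is $\beta$-Hölder with a constant $H\ge1$ that depends only on $\beta$. The function $\tilde h$ is convex, nonnegative and $12\sqrt q$-Lipschitz, and $\tilde h(0)=0$.*

*Proof.* The claims on $\tilde h$ follow from (5) and (8). Induction on the height gives $0\le S_I\le A_\ell$ and $0\le P_I\le A_\ell+4R_\ell$, which bounds $f$.

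For an internal node of height $\ell$, equations (6) and (7) give
$$
S_I=\alpha S_{I^-}+\alpha'S_{I^+}+Y,
$$
where $\alpha=1-u_{I^-}$, $\alpha'=u_{I^-}(1-u_{I^+})$ and $Y=Z_{I^-}+u_{I^-}Z_{I^+}$. Note that $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1$.

Each of $\alpha$, $\alpha'$ and $2^{-\ell}Y$ is a function, with bounded $C^2$ norm, of at most six flags of heights $\ell-1$ and $\ell-2$. As functions of $x$, they therefore have gradients bounded by $C/R_\ell$ and Hessians bounded by $C/R_\ell^2$. Write
$$
\nabla S_I=\alpha\nabla S_{I^-}+\alpha'\nabla S_{I^+}+E,\qquad E=S_{I^-}\nabla\alpha+S_{I^+}\nabla\alpha'+\nabla Y .
$$

Let $B_\ell$ and $H_\ell$ be the largest supremum norm and the largest $\beta$-Hölder constant of $\nabla S_I$ over the nodes of height $\ell$. We have $B_0,H_0\le C$. Since $\|E\|\le C2^\ell/R_\ell=C2^{\beta\ell/3}$, we get $B_\ell\le B_{\ell-1}+C2^{\beta\ell/3}$, and so $B_\ell\le C2^\ell/R_\ell$. It follows that $E$ is Lipschitz with constant $C2^\ell/R_\ell^2$.

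A map that is bounded by $B$ and is $(B/R)$-Lipschitz has $\beta$-Hölder constant at most $2B/R^\beta$. Apply this to $\alpha$, $\alpha'$ and $E$, and use $\alpha+\alpha'\le1$. This gives
$$
H_\ell\le H_{\ell-1}+C\,2^\ell R_\ell^{-1-\beta}\le H_{\ell-1}+C\,2^{-\beta\ell/3},
$$
because $(1+\beta)(1-\beta/3)\ge1+\beta/3$. Hence $H_\ell\le C$ for all $\ell$. One more step of the same kind handles $P_o=(1-u_o)S_o+Z_o$. ∎

**Lemma 4.4.** *For regular data, every $x\in\mathcal C$ with $t_o(x)<0.7$ satisfies*
$$\operatorname{dist}(0,\nabla f(x)+\partial h(x))\ge1/60 .$$

*Proof.* Regard $P=P_o$ as a function of the flags, treated as independent variables in $[-2,2]$. Since $0\le S_I\le A_\ell$ and $P_I\ge0$, the expressions in (6) and (7) are nondecreasing in all their arguments. So all partial derivatives of $P$ are nonnegative.

*Choosing a node.* Walk down from the root, and stop upon reaching a leaf. At an internal node $I$, apply the first rule that fits:

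1. if $t_I\ge0.6$, stop;
2. if $t_{I^-}<0.7$, move to $I^-$;
3. if $t_{I^+}<0.7$, move to $I^+$;
4. otherwise stop.

Let $I$ be the final node, of height $\ell$ and side $s$. Then $t_I<0.7$, and every strict ancestor of $I$ has $u=0$. Whenever the walk moved right, the left child has $u=v=1$.

It follows that $P_I$ enters $P$ with coefficient $1$. By monotonicity,
$$\frac{\partial P}{\partial t_I}\ge R_\ell\big[1-(1-v_I)(1-e_I)\big].$$
The bracket equals $1$ unless $I$ is a locked leaf with $t_I<0.6$, and in that case $u_I=0$. Therefore
$$
\frac{\partial P}{\partial t_I}\ge R_\ell,\qquad\text{or}\qquad I\text{ is a locked leaf and }\frac{\partial P}{\partial\theta_I}=1. \tag{9}
$$

*The other nodes that share its variables.* Let $I'\ne I$ have the same height and side as $I$. The two nodes have different parents. Hence they are strict descendants of different children of their lowest common ancestor $V$.

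If $I$ lies below $V^-$, then $u_{V^-}=0$, and $P_{V^+}$ is multiplied by zero. If $I$ lies below $V^+$, then $u_{V^-}=v_{V^-}=1$, and $P_{V^-}$ does not depend on the descendants of $V^-$. In both cases the derivatives of $P$ with respect to the flags of $I'$ vanish.

*A descent direction.* It suffices to find $x'\in\mathcal C$ with $x'\ne x$ and
$$
\Omega:=-\langle\nabla f(x),x'-x\rangle+\tilde h(x)-\tilde h(x')\ge\|x'-x\|/60 .
$$
Indeed, every $\zeta\in\nabla f(x)+\partial h(x)$ satisfies $\langle\zeta,x'-x\rangle\le-\Omega$. Recall that the flags are linear on $\mathcal C$.

If $I$ is internal, replace $x_I$ by $R_\ell a_I$. This leaves $\tilde h$ unchanged, so $\Omega\ge0.3R_\ell$, while $\|x'-x\|\le2R_\ell$.

If $I$ is a leaf, replace $(x_I,z_I)$ by $(\hat a_I,b_I)$, so that $\|x'-x\|\le3$. By (5), $\|a_I\|\ge0.9$. Thus $t_I$ rises by at least $0.2$, and $\theta_I$ rises to $1$. In the locked version, (5) also gives $\tilde h_s(x')=0$.

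In the first case of (9), we obtain $\Omega\ge0.2$. In the second case, averaging the $L_{I,i}$ over $i$ gives
$$
\tilde h_s(x)\ge4\theta_I-t_I-3.1\ge0.2-4(1-\theta_I).
$$
Since $\tilde h_s\ge0$, we get $\Omega\ge(1-\theta_I)+\tilde h_s(x)/4\ge0.05$. ∎

### 4.3 Proof of Theorem 4.2

*Parameters.* Let $\tau=(120H\epsilon/M)^{1/\beta}$, and note that $\tau\ge4\varrho$. The actual instance consists of the set $\tau\mathcal C$ and the functions
$$120\,\epsilon\tau f(\cdot/\tau),\qquad 120\,\epsilon\tau\tilde h(\cdot/\tau).$$
By Lemma 4.3, its Hölder constant is at most $M$, and its initial gap is at most $C\epsilon\tau2^D$. Since $T$ is large, we can choose $D\ge1$ such that this gap is at most $\Delta$ and $cT\le2^D\le T$.

Let $C_0$ be a large absolute constant, and put
$$\Lambda=\ln(nT),\qquad N=\lfloor n/4\rfloor,\qquad d=\lceil C_0\Lambda\rceil .$$
The hypothesis on $n$ ensures that $2N+(2D+2)d\le n$ and $N\ge C_0\Lambda$. If $G\ge1440\epsilon$, use the locked version with
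$$
q=\Big\lfloor\min\Big\{\frac N{C_0\Lambda},\Big(\frac G{1440\,\epsilon}\Big)^2\Big\}\Big\rfloor .
$$
Otherwise use the plain version. In both cases $c\mu\le q\le\mu$, and Assumptions 1 and 2 hold for regular data.

Let $\nu=1$ for value calls and $\nu=N$ for first-order calls, and set
$$
Q=\max\Big\{1,\Big\lfloor\frac{qN}{6000(\nu+\ln q)}\Big\rfloor\Big\}.
$$
We show that a method making fewer than $2^{D-1}Q$ calls fails, on some regular instance, with probability at least $0.7$. This gives (a) and (b). We return to normalized units, count the output as a call, and pad the run to exactly $2^{D-1}Q$ calls.

*Regularity and generic points.* Call $x$ *generic* for an internal node $I$ if $|\langle a_I,x_I\rangle|\le\|x_I\|/4$. Call it generic for a leaf $I$ if
$$|\langle b_I,z_I\rangle|\le\|z_I\|/4\qquad\text{and}\qquad|\langle w_{I,i},x_I\rangle|\le\|x_I\|/4\ \text{ for all }i.$$
In either case $t_I(x)\le3/8$. For a leaf, every $L_{I,i}(x)$ is also strictly smaller than the second term in (8).

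Both $d$ and $N/q$ are at least $C_0\Lambda$. For a fixed $x$, Gaussian and spherical tail bounds show that each of these inequalities fails with probability at most $(nT)^{-10}$, provided $C_0$ is large.

The same bound holds for each inequality in (5). For the third one, note that $w_{I,i}-a_I$ is independent of $a_I$. Hence $\langle w_{I,i},\hat a_I\rangle$ equals $\|a_I\|$ plus a centered Gaussian of variance at most $q/N$, and $\|a_I\|$ concentrates at $1$. By a union bound, the data are regular with probability at least $0.9$.

*Truncated functions.* List the nodes in post-order, that is, left subtree, right subtree, then the node itself. Let $I_1,\dots,I_{2^D}$ be the leaves in this order. *Group $k$* consists of $I_k$ and the internal nodes listed between $I_{k-1}$ and $I_k$. The nodes after the last leaf, including the root, form group $2^D+1$.

Define $f^k$ by replacing $u_I$ and $v_I$ with $0$ for $I=I_k$ and for all later nodes. Define $\tilde h^k$ by omitting from (8) the leaves after $I_k$. These functions have two properties.

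(i) *They involve only the data of groups $1,\dots,k$. Given all these data except the vectors $w_{I_k,i}$, a call to $(f^k,\tilde h^k)$ can be answered with one query of Lemma 2.2, made at $x_{I_k}$.*

Indeed, every strict ancestor of $I_k$ has $u=v=e=0$, and hence $Z=0$. Every other later node lies in a right subtree whose left sibling has $u=0$. In the plain version, the vector $w_{I_k,1}$ enters only through $t_{I_k}$. In the locked version, the vectors $w_{I_k,i}$ enter only $\tilde h^k$, through $\min_i\langle w_{I_k,i},x_{I_k}\rangle$. In that version $\nabla f^k$ can be supplied at no cost, which gives the last assertion of the theorem.

(ii) *If $t_{I_k}(x)<1/2$ and $x$ is generic for all nodes in groups after $k$, then calls at $x$ to $(f,\tilde h)$ and to $(f^k,\tilde h^k)$ return the same answer.*

Indeed, near $x$ the replaced gates vanish, and the omitted terms of (8) are not maximal.

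*An ideal run.* Run the method against the following oracle, which keeps a counter $k$, initially $0$. When a point $x$ is submitted, the counter increases by one if any of these conditions holds:

- $k=0$;
- $Q$ calls have already been answered at the current value of $k$;
- $t_{I_k}(x)\ge1/2$.

The call is then answered from $(f^k,\tilde h^k)$, with the updated counter. The run is aborted if the counter exceeds $2^D$.

Say that stage $k\ge1$ is *short* if the counter leaves the value $k$ after fewer than $Q$ answers. If $Q=1$, no stage is short.

Otherwise, condition on the randomness of the method and on all data except the $w_{I_k,i}$. This determines the run up to the first point answered in stage $k$. By (i), the points submitted in that stage are initial queries of a procedure of the kind in Lemma 2.2. Let that procedure continue for $Q$ calls and name the vectors $\chi(x_{I_k})$. Then
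$$\mathbb P(\text{stage }k\text{ is short})\le\frac{144}{6000}+Qe^{-N/72}\le\frac1{20}.
$$
An abort within $2^{D-1}Q$ calls requires at least half of the $2^D$ stages to be short. By Markov's inequality, this has probability at most $0.1$.

*Comparison with the real run.* While the counter is at most $k$, the ideal run does not use the data of groups after $k$. A point submitted while the counter equals $k$ is therefore independent of those data. A union bound over at most $(nT)^4$ inequalities shows that, with probability at least $0.9$, every submitted point is generic for all such later groups.

On this event, every point answered in stage $k$ has $t_{I_k}<1/2$. For the first point of the stage this follows from genericity, and for the others it follows from the rule for the counter. By (ii) and induction on the calls, the real and ideal runs coincide until an abort.

We conclude that, with probability at least $0.7$, the data are regular and the real output $x$ is generic for the root. In that case, every $\hat x\in\mathcal C$ with $\|\hat x-x\|\le1/4$ satisfies
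$$
t_o(\hat x)\le\frac{(R_D+1/4)/4+1/4}{R_D}<0.7 .
$$
By Lemma 4.4 and the scaling, every feasible point within distance $\varrho$ of the output has criticality residual at least $2\epsilon$. Averaging over the data yields a regular instance on which the method fails with probability at least $0.7$. ∎

## 5 Applications

### 5.1 Robust multiobjective optimization

In [1, Section 5.1], the convex terms are worst-case values over polyhedral uncertainty sets, and the subproblems are solved by dualizing the description of those sets. On $\mathcal C$, the second term in (8) is nonpositive. Our convex term is therefore, on the feasible set, also a worst case over finitely many affine scenarios.

Suppose that $G\ge1440\sqrt n\,\epsilon$, and that the hypotheses of Theorem 4.2 hold. If the scenarios are known, $\mathcal O(nT)$ evaluations suffice. If only their worst-case value can be observed, then
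$$
\Omega\Big(\frac{n^2T}{\ln n\,\ln(nT)}\Big)
$$
evaluations are necessary, even with exact gradients of the smooth terms.

### 5.2 Unconstrained and weakly convex problems

The constraint in the hard instance can be removed unless $G$ is very small.

**Corollary 5.1.** *If $G\ge C\epsilon T^{\beta/3}$, then Theorem 4.2 holds with $\mathcal C=\mathbb R^n$ and with $2G$-Lipschitz objectives.*

*Proof.* Build the instance with $G/4$ in place of $G$. By Lemma 4.3 and the hypothesis, its smooth term is also $G/4$-Lipschitz.

Replace the indicator of the feasible set by $3G/4$ times the distance to that set. The new term does not depend on the random data, and the bound on the initial gap is unchanged. Outside the set, every subgradient of the objective has norm at least $G/4>\epsilon$. Inside it, the subgradients of the new term belong to the normal cone, so Lemma 4.4 still applies. ∎

The hypothesis holds for all small $\epsilon$ when $G>0$, $M$ and $\Delta$ are fixed.

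For $m=1$ and $\beta=1$, the resulting objective is Lipschitz and $M$-weakly convex. Suppose that its Moreau envelope with parameter $1/(2M)$ has gradient norm at most $\epsilon$ at $x$. Then the proximal point of $x$ is $\epsilon$-critical and lies within distance $\epsilon/(2M)$ of $x$. Under the hypotheses of the corollary, finding such an $x$ therefore takes
$$
\Omega\Big(\frac{M\Delta}{\epsilon^2}\min\Big\{\frac n{\ln(nT)},\frac{G^2}{\epsilon^2}\Big\}\Big)
$$
first-order calls, even for randomized methods. For large $n$ this is the dimension-free rate $\epsilon^{-4}$ of [12, 13]. For smaller $n$ it shows that solving each local model afresh by cutting planes is optimal up to logarithms.

## 6 Conclusions

A fully derivative-free method for problem (1) can keep the iteration complexity of [1]. Its evaluation complexity exceeds that of the best partially derivative-free method by the factor $\min\{n,1+G^2/\epsilon^2\}$, up to logarithms. Neither randomization nor reuse of earlier evaluations avoids this factor.

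The results concern evaluations in exact arithmetic and do not count the cost of computing centroids or projections. We have not closed the logarithmic gaps between Theorems 4.1 and 4.2, and we have not determined the dependence on $n$ below order $\ln^2T$.

## References

1. V. S. Amaral, P. B. Assunção, D. R. Souza. A partially derivative-free proximal method for composite multiobjective optimization in the Hölder setting. arXiv:2508.20071.
2. J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51 (2000).
3. H. Tanabe, E. H. Fukuda, N. Yamashita. Proximal gradient methods for multiobjective optimization and their applications. *Comput. Optim. Appl.* 72 (2019).
4. G. N. Grapiglia. Worst-case evaluation complexity of a derivative-free quadratic regularization method. *Optim. Lett.* 18 (2024).
5. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).
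6. Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
7. Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.
8. H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
9. V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes* 59 (1996).
10. Y. T. Lee, A. Sidford, S. S. Vempala. Efficient convex optimization with membership oracles. *COLT* (2018).
11. P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
12. D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29 (2019).
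13. J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
14. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
15. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10 (1960).
16. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).
17. C. Lemaréchal, A. Nemirovskii, Yu. Nesterov. New variants of bundle methods. *Math. Program.* 69 (1995).
18. Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
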